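\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Imin}{\mathcal I_{\min}}
\newcommand{\Imax}{\mathcal I_{\max}}
\newcommand{\ueta}{\underline\eta}
\newcommand{\slope}{\operatorname{sl}}

\title{\bf Exact number and dimension-free localization of covariance change points by the adaptive Group Fused LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
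\maketitle

\begin{abstract}
We study the two-stage estimator of \citet{LP} for the piecewise constant variance--covariance matrix of a strongly mixing $p$-dimensional series of length $T$. Its consistency theorem supposes that the estimated number of change points equals the true number $m^*$, and its localization bound exceeds $p^2\log(pT)/\eta^2$, where $\eta$ is the Frobenius norm of a jump. We remove the supposition and the factor $p^2\log(pT)$. Under a small-ball condition, which cannot simply be dropped, the same estimator, suitably tuned, returns exactly $m^*$ change points with probability tending to one. No pruning or refitting is used. For non-degenerate Gaussian series, among others, each date has the optimal error $O_p(\eta^{-2})$. For bounded jumps and regimes of comparable lengths, it suffices that the regimes be longer than $p^2/\eta^2$ times a power of $m^*\log(pT)$. We also obtain a sparse estimation rate, and support recovery under a signal condition that involves $p$ only through logarithms.

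\medskip
\noindent\textbf{Key words}: Adaptive weights, Anti-concentration, Fused lasso, High-dimensional time series, Sparsity, Structural breaks.
\end{abstract}

\section{Introduction}

The dependence between the components of a large time series rarely stays the same over a long sample. A tractable model lets the variance--covariance matrix be constant between unknown dates. One then has to estimate the number $m^*$ of these dates, their locations, and the matrix in each regime. Below, $T$ is the sample size, $p$ the dimension, $\Imin$ the length of the shortest regime and $\eta$ the Frobenius norm of a jump.

One family of methods searches over segmentations. For independent sub-Gaussian data, \citet{WYR} obtain the localization error $\log T/\eta_{\rm op}^2$ when $\Imin\eta_{\rm op}^2\gtrsim p\log T$. Here $\eta_{\rm op}$ is the operator norm of the jump, and $\eta_{\rm op}^2$ can be as small as $\eta^2/p$. The sharpest result we know for several jumps in Frobenius norm, without sparsity, is Theorem 3.10 of \citet{LWR}. It gives the error $\log T/\eta^2$ for independent Gaussian data with bounded spectra, a bounded number of jumps of the same order, and $\Imin\eta^2\gg p^4\log^2(pT)$. Sharp rates for a single change in a sparse graphical model are in \citet{Kaul}.

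A second family minimizes a convex criterion with a total variation penalty \citep{HL,BV}. Such criteria tend to produce too many change points \citep{RW}. The number is therefore usually settled by an information criterion \citep{CYZ,QS} or by filtering the fitted jumps \citep{LSRT,Zhang}. Adaptive weights \citep{Zou} are a natural alternative. However, the selection result of \citet{Schweikert} needs a first step that caps the number of candidates and keeps them apart, and that of \citet{Song} assumes an irrepresentable condition on the weights.

Our starting point is the adaptive Group Fused least squares LASSO (GFlsL) of \citet{LP}, whose weights come from an unrestricted Group Fused LASSO fit. Their main result, Theorem 3.4, and its non-adaptive version, Theorem 3.1, bound the localization error by a quantity $T\delta_T\gg p^2\log(pT)/\eta^2$. Both are stated under the hypothesis that the estimated number of change points is $m^*$. They show that this number is not too small, and leave open whether it is too large.

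We obtain three improvements for the same estimator with the same weights. First, $\Pb(\widehat m=m^*)\to1$. Second, the localization error is $O_p(\sigma^2/\eta^2)$, where $\sigma$ measures the noise in a single direction and is bounded for Gaussian data. For bounded jumps and regimes of comparable lengths, this requires $\Imin\eta^2\ge p^2(m^*\log(pT))^{C}$. Thus $p^2$ replaces the $p^4$ of \citet{LWR}, while temporal dependence and a growing $m^*$ are allowed. Third, we obtain a sparse estimation rate and remove a factor $p$ from the signal condition for support recovery. The price is one additional distributional assumption and a different range of tuning parameters. Remark \ref{rem:tie} and Proposition \ref{prop:small} show that the first conclusion can fail without either.

The proof has two main steps. In dimension one, a total variation fit is locally the slope of a convex minorant, by the taut string description \citep{MvdG,DK}. We show that the matrix-valued first stage has approximately this form near a change point. To do so when $\Imin\eta^2$ is only of order $p^2$, we write the dual variable as an average of partial sums with \emph{scalar} weights, so that the noise enters only through inner products. The first stage may still split a true jump into several pieces of comparable size. We show that one piece is the largest by a definite margin, using an argument modelled on the isolation lemma \citep{MVV,BeV}. The second stage keeps this piece and deletes the others.

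Section \ref{sec:frame} recalls the estimator, Section \ref{sec:asym} states the results, and Section \ref{sec:tune} discusses the tuning parameters. The appendices contain the proofs.

\textbf{\textit{Notation:}} For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|A\|$ is the Frobenius norm and $\|A\|_{\max}$ is the largest absolute entry. Intervals of dates consist of integers, and $\nabla^2f_t=f_{t+1}-2f_t+f_{t-1}$. The letters $C,c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive constants that depend only on the constants in the assumptions and on the exponents $\mu_1,\mu_2$ below. Everything else may vary with $T$, and inequalities are asserted for $T$ large.

\section{Framework}\label{sec:frame}

We observe centered vectors $X_1,\dots,X_T\in\mathbb R^p$. There are dates $1=T_0^*<T_1^*<\dots<T^*_{m^*+1}=T+1$, with $m^*\ge1$, such that $\Theta_t^*=\operatorname{Var}(X_t)$ equals $\Sigma_j^*$ on $\Bc_j^*=[T^*_{j-1},T_j^*)$. The off-diagonal support of $\Sigma_j^*$ is $\Sc_j^*$, and $s_j^*=|\Sc_j^*|$. The procedure of \citet{LP} has two stages.
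\begin{itemize}
\item[(i)] The non-adaptive estimator $(\widetilde\Theta_t)$ minimizes
\begin{equation}\label{eq:one}
\frac1{2T}\sum_{t=1}^T\|X_tX_t^\top-\Theta_t\|^2+\lambda\sum_{t=2}^T\|\Theta_t-\Theta_{t-1}\|.
\end{equation}
Its jump sizes are $g_t=\|\widetilde\Theta_t-\widetilde\Theta_{t-1}\|$, and $\widetilde m$ is the number of non-zero $g_t$.
\item[(ii)] The adaptive estimator $(\widehat\Theta_t)$ minimizes
\begin{equation}\label{eq:two}
\frac1{2T}\sum_{t=1}^T\|X_tX_t^\top-\Theta_t\|^2+\lambda_1\sum_{t=1}^T\sum_{u\ne v}\xi_{uv,1t}|\Theta_{uv,t}|+\lambda_2\sum_{t=2}^T\xi_{2t}\|\Theta_t-\Theta_{t-1}\|,
\end{equation}
where $\xi_{uv,1t}=\max(|\widetilde\Theta_{uv,t}|,a_T)^{-\mu_1}$ and $\xi_{2t}=\max(g_t,a_T)^{-\mu_2}$. It jumps at the dates $\widehat T_1<\dots<\widehat T_{\widehat m}$. Its successive values are $\widehat\Sigma_j$, with off-diagonal supports $\widehat\Sc_j$.
\end{itemize}
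Here $\lambda,\lambda_2,a_T>0$ and $\lambda_1\ge0$ are deterministic, and $\mu_1,\mu_2>0$ are fixed. We minimize over all symmetric matrices, so both solutions exist and are unique. We will prove that they are positive definite with probability tending to one. They then also solve the constrained problems of \citet{LP}.

\section{Asymptotic properties}\label{sec:asym}

Let $\Ic_j^*=|\Bc_j^*|$, with minimum $\Imin$ and maximum $\Imax$. Write $\Sigma^*_{j+1}-\Sigma^*_j=\eta_jU_j$ with $\eta_j>0$ and $\|U_j\|=1$. Put $\ueta=\min(\eta_{\min},1/\eta_{\max})\le1$, which is of order $\eta_{\min}$ when the jumps are bounded. The first two assumptions are contained in those of \citet{LP}.

\begin{assumption}\label{as:dgp}
There are constants $c_\alpha,b,\gamma>0$ and $\rho\in(0,1)$ such that:
\begin{itemize}
\item[(i)] for all $t$ and $k$, the strong mixing coefficient between $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$ is at most $c_\alpha\rho^k$;
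\item[(ii)] $\Pb(|X_{u,t}X_{v,t}|>x)\le\exp(1-(x/b)^\gamma)$ for all $u,v,t$ and $x>0$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:eig}
$\min_j\lambda_{\min}(\Sigma_j^*)\ge\underline\mu$ for a constant $\underline\mu>0$.
\end{assumption}

Let $\varepsilon_t=X_tX_t^\top-\Theta_t^*$, and define the directional noise level
\[
\sigma=\max\Big(1,\ \sup_{t}\,\sup_{\|U\|=1}\,\sup_{q\ge2}\,q^{-1/\gamma}\|\langle U,\varepsilon_t\rangle\|_{L^q}\Big).
\]
Assumption \ref{as:dgp}(ii) and Minkowski's inequality always give $\sigma\lesssim p$. For Gaussian vectors with bounded $\lambda_{\max}(\Sigma_j^*)$, one can take $\gamma=1$ and then $\sigma=O(1)$. The next assumption is new. It says that a block sum cannot be predicted too precisely from the other observations.

\begin{assumption}\label{as:sb}
There are constants $\kappa>0$ and $\nu\in(0,1]$ such that, for all $j\le m^*$, all intervals $J$ and all $y>0$, almost surely
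\begin{equation}\label{eq:sb}
\sup_{z\in\mathbb R}\Pb\Big(\Big|\sum_{t\in J}X_t^\top U_jX_t-z\Big|\le y\sigma\sqrt{|J|}\ \Big|\ X_t,\ t\notin J\Big)\le\kappa y^\nu .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:gauss}
Suppose that $\sigma=O(1)$ and that $X_t$ is the sum of an arbitrary process and an independent $\mathcal N(0,cI_p)$ white noise. This covers, in law, every Gaussian sample with bounded $\lambda_{\max}(\Sigma_j^*)$ whose $pT\times pT$ covariance matrix is $\succeq cI$. Condition on the first process and on the noise outside $J$. The sum in \eqref{eq:sb} is then a quadratic polynomial in Gaussian variables, with variance at least $2c^2|J|$. Such a polynomial $f$ satisfies $\Pb(|f|\le y\|f\|_{L^2})\le C\sqrt y$ \citep{CW}. So \eqref{eq:sb} holds with $\nu=1/2$, for every unit matrix in place of $U_j$.
\end{remark}

To state the conditions on the tuning parameters, put
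\[
L=(m^*\log(pT))^{6+2/\gamma},\qquad M=L^{c_0},
\]
where $c_0\ge6$ is a constant that depends only on $\nu$ and $\mu_2$ and is fixed in \eqref{eq:c0}. Also put
\[
\alpha_T=\frac{T\lambda}{\Imin}+\frac{L^2p^2}{T\lambda},\qquad b_T=\max(\alpha_T,a_T),\qquad \beta_T=T\lambda_1a_T^{-\mu_1},\qquad\omega_T=T\lambda_2\eta_{\min}^{-\mu_2}.
\]
The quantity $\alpha_T$ will bound the first-stage error far from the change points. The largest LASSO threshold is $\beta_T$, and $\omega_T$ is the fusion penalty attached to a jump of size $\eta_{\min}$.

\begin{assumption}\label{as:rates}
The following conditions are met:
\begin{itemize}
\item[(i)] $Mb_T\le\ueta$.
\item[(ii)] $T\lambda_2\eta_j^{1-\mu_2}\ge Mp\sigma$ for all $j\le m^*$.
\item[(iii)] $T\lambda_2b_T^{-\mu_2}\ge Mp(\sqrt{\Imax}+\beta_T\Imax)$.
\item[(iv)] $M(p\beta_T+\omega_T/\Imin)\le\ueta$.
\end{itemize}
\end{assumption}

Condition (i) makes the first stage informative. Conditions (ii) and (iii) make the fusion penalty dominate the noise, near the change points and far from them respectively. Condition (iv) keeps the shrinkage bias below the jump sizes. Proposition \ref{prop:tune} gives explicit choices that satisfy all four.

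\subsection{Non-adaptive case}

Let $d_t=\min_{1\le j\le m^*}|t-T_j^*|$ and $\mathcal W_j=\{t:|t-T_j^*|\le T\lambda/\eta_j\}$. The first result describes the jumps of the first stage, whatever their number. It does not use Assumption \ref{as:sb}, and any $c_0\ge6$ will do.

\begin{theorem}\label{th:first}
Let Assumptions \ref{as:dgp}--\ref{as:eig} hold and let $M\alpha_T\le\ueta$.
\begin{itemize}
\item[(i)] With probability tending to one, all $\widetilde\Theta_t$ are positive definite, $|\sum_{t\in\mathcal W_j}g_t-\eta_j|\lesssim\eta_j/\sqrt M$ for all $j$, and $g_t\lesssim\alpha_T+L\sigma/\sqrt{d_t}$ whenever $d_t\ge1$.
\item[(ii)] For fixed $x\ge1$ and $y\in(0,1)$,
\[
\limsup_{T\to\infty}\ \max_{j\le m^*}\ \Pb\Big(\sum_{t\in\mathcal W_j,\ |t-T_j^*|>x\sigma^2/\eta_j^2}g_t>y\eta_j\Big)\le\frac C{x^2y^4}.
\]
\end{itemize}
\end{theorem}

So the first stage places almost all of each true jump within $O_p(\sigma^2/\eta_j^2)$ of the right date.

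\subsection{Adaptive case}

We now state the main result. The symbols $O_p$ are uniform in $j$, in the sense that $\zeta_j=O_p(r_j)$ means $\lim_{x\to\infty}\limsup_T\max_j\Pb(|\zeta_j|>xr_j)=0$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:dgp}--\ref{as:rates} hold.
\begin{itemize}
\item[(i)] With probability tending to one, $\widehat m=m^*$, all $\widehat\Sigma_j$ are positive definite, each $\widehat T_j$ is the unique maximizer of $g_t$ over $\mathcal W_j$, and $\max_j\eta_j^2|\widehat T_j-T_j^*|\le M\sigma^2$.
\item[(ii)] $|\widehat T_j-T_j^*|=O_p(\sigma^2/\eta_j^2)$.
\item[(iii)] $\|\widehat\Sigma_j-\Sigma_j^*\|=O_p\big(p/\sqrt{\Ic_j^*}+p\beta_T+\omega_T/\Ic_j^*\big)$.
\end{itemize}
\end{theorem}

The rate in (ii) depends only on the size of the jump being located. If $\eta_j/\sigma\to\infty$, that date is recovered exactly with probability tending to one. For independent Gaussian data, moving a change point by $k$ dates costs a Kullback--Leibler divergence $O(k\eta_j^2)$. Hence, by Le Cam's two-point method, no estimator improves on the order $\eta_j^{-2}$ for bounded jumps; compare \citet{WYR}.

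The next result accounts for sparsity.

\begin{theorem}\label{th:support}
Let Assumptions \ref{as:dgp}--\ref{as:rates} hold, and let $T\lambda_1b_T^{-\mu_1}\ge M(\Imin^{-1/2}+\omega_T/\Imin)$.
\begin{itemize}
\item[(i)] With probability tending to one, $\widehat\Sc_j\subset\Sc_j^*$ and $\|\widehat\Sigma_j-\Sigma_j^*\|_{\max}\le2\beta_T$ for all $j$. If all non-zero off-diagonal entries of the $\Sigma_j^*$ exceed $2\beta_T$ in absolute value, then
\[
\Pb\big(\widehat m=m^*\text{ and }\widehat\Sc_j=\Sc_j^*\text{ for all }j\big)\to1 .
\]
\item[(ii)] $\|\widehat\Sigma_j-\Sigma_j^*\|=O_p\big(\sqrt{p/\Ic_j^*}+\beta_T\sqrt{s_j^*}+\omega_T/\Ic_j^*\big)$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:tie}
Theorem \ref{th:main}(i) is false without Assumption \ref{as:sb}, for every choice of tuning parameters. Take $p=1$, $T=2n+1$ and independent symmetric $X_t$. Let $X_t^2=1$ for $t\le n$, let $X_t^2=3$ for $t\ge n+2$, and let $X_{n+1}^2$ be uniform on $\{2,4\}$. Then $m^*=1$. If $X_{n+1}^2=2$, criterion \eqref{eq:one} is invariant under $\Theta_t\mapsto4-\Theta_{T+1-t}$. So is its unique solution, hence also \eqref{eq:two} and its solution. The estimated change points then come in pairs $\{t,T+2-t\}$, so $\widehat m$ is even. Thus $\Pb(\widehat m\ne m^*)\ge1/2$.
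\end{remark}

\section{Tuning parameter selection}\label{sec:tune}

Define the signal-to-noise ratio $\varrho_T=\Imin\ueta^2/p^2$.

\begin{proposition}\label{prop:tune}
Let Assumption \ref{as:dgp} hold. Take $T\lambda=Lp\sqrt{\Imin}$ and $a_T=2Lp/\sqrt{\Imin}$. Assumption \ref{as:rates} holds in each of the following cases.
\begin{itemize}
\item[(a)] $\varrho_T\ge M^3\sqrt{\Imax/\Imin}$, with $\mu_2=1$, $T\lambda_2=4MLp^2\sqrt{\Imax/\Imin}$ and $\beta_T\le\Imax^{-1/2}$.
\item[(b)] $m^*=O(\log T)$, $\eta_{\max}=O(1)$, $\sqrt{\Imin}\,\eta_{\min}^2\gtrsim p^2$ and $\Imin\eta_{\min}^2\gtrsim p\sqrt T$, with $\mu_2=3/2$, $\omega_T=p\sqrt{\Imin}$ and $\beta_T\le\Imax^{-1/2}$.
\item[(c)] $m^*=T^{o(1)}$, $\sigma=O(1)$, $\eta_{\max}\lesssim\eta_{\min}\lesssim1$ and $\varrho_T\ge T^\varsigma$ for a constant $\varsigma>0$, with $\mu_2>2/\varsigma$, $\omega_T=\sqrt{\Imin}$ and $\beta_T=2M/\sqrt{\Imin}$. In this case the condition of Theorem \ref{th:support} also holds.
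\end{itemize}
\end{proposition}

Case (a) gives the requirement announced in the introduction. The design conditions in (b) follow from Assumption 3(ii), (iii) and (v) of \citet{LP}. So every configuration of dates and jumps allowed by their Theorem 3.4 is covered, and the rate in Theorem \ref{th:main}(iii) is then $p/\sqrt{\Ic_j^*}$. In case (c), the supports are recovered once the non-zero entries exceed $4M/\sqrt{\Imin}$, whereas their Theorem 3.7 asks for at least a multiple of $p\sqrt{\log(pT)/\Imin}$. The estimation error is then $O_p(\sqrt{p/\Ic_j^*}+M\sqrt{s_j^*/\Imin})$.

Our penalties are larger than theirs. Their Assumption 3(iii)--(v) implies $T\lambda=o(\sqrt{\Imin})$. Together with their Assumption 4, it also implies $T\lambda_2a_T^{-\mu_2}=o(\sqrt{\Imin})$ for the choice $a_T=p\sqrt{\log(pT)/\Imin}$ that they discuss. Such penalties produce too many change points.

\begin{proposition}\label{prop:small}
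Suppose that $\Imin\to\infty$ and that \eqref{eq:sb} holds with $X_{1,t}^2$ in place of $X_t^\top U_jX_t$, as it does in Remark \ref{rem:gauss}. If $T\lambda=o(\sqrt{\Imin})$, then $\Pb(\widetilde m\le m^*)\to0$. If $T\lambda_2a_T^{-\mu_2}=o(\sqrt{\Imin})$, then $\Pb(\widehat m\le m^*)\to0$.
\end{proposition}

\section{Concluding remarks}

Two convex programs suffice to find the number of covariance change points, to locate them at the optimal rate and to recover the supports. Some limitations remain. The exponent $c_0$ is large and we have not optimized it. The tuning parameters depend on unknown quantities, and data-driven choices are not covered. Finally, $p^2$ is not claimed to be a detection boundary: for jumps of low rank, the signal condition of \citet{WYR} is weaker than ours.

\appendix
\section{Intermediary results}\label{app:A}

Assumptions \ref{as:dgp}--\ref{as:eig} and the inequality $M\alpha_T\le\ueta$ are in force throughout this appendix. Write
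\[
Y_t=X_tX_t^\top,\qquad S_J=\sum_{t\in J}\varepsilon_t,\qquad S_t=S_{[1,t)},\qquad e_t=\widetilde\Theta_t-\Theta_t^* .
\]
Put $\Lambda=T\lambda$, $P=Lp$ and $h=\Lambda/\alpha_T$. The definition of $\alpha_T$ gives
\begin{equation}\label{eq:h}
h\le\Imin,\qquad P\le\alpha_T\sqrt h,\qquad P\sqrt h\le\Lambda,\qquad h\ge M^2P^2/\ueta^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}(\Sigma_1^*,\dots,\Sigma^*_{m^*+1})$. We will use the identity
\begin{equation}\label{eq:tent}
f_{t+k}+f_{t-k}-2f_t=\sum_{|s-t|<k}(k-|s-t|)\nabla^2f_s .
\end{equation}

\begin{lemma}\label{lem:dev}
For $q\ge2$, $\|U\|=1$, all $u,v$ and all intervals $J$,
\begin{equation}\label{eq:mom}
\|(S_J)_{uv}\|_{L^q}\lesssim q^{2+1/\gamma}\sqrt{|J|},\qquad\|\langle U,S_J\rangle\|_{L^q}\lesssim q^{2+1/\gamma}\sigma\sqrt{|J|}.
\end{equation}
Moreover $\Pb(\Ec)\to1$, where $\Ec$ is the event that for all intervals $J,J'$
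\[
\|S_J\|_{\max}\le L\sqrt{|J|},\qquad\|\Pi S_J\|\le L\sigma\sqrt{|J|},\qquad|\langle S_J,S_{J'}\rangle|\le P\sigma\sqrt{|J||J'|}+P^2|J|.
\]
In particular $\|S_J\|\le P\sqrt{|J|}$ on $\Ec$.
\end{lemma}

\begin{proof}
We use two classical inequalities. Random variables whose $\sigma$-fields have strong mixing coefficient $a$ satisfy $|\operatorname{Cov}(\zeta,\zeta')|\le12a^{1-1/r-1/r'}\|\zeta\|_{L^r}\|\zeta'\|_{L^{r'}}$ when $1/r+1/r'<1$ \citep{Davydov}. Martingale differences satisfy $\|\sum D_t\|_{L^q}\le q(\sum\|D_t\|_{L^q}^2)^{1/2}$ for $q\ge2$ \citep{Burkholder}.

Let $\zeta_t$ be a centered function of $X_t$. Let $\mathcal F_s$ be generated by $X_1,\dots,X_s$, and trivial for $s\le0$. By the first inequality and duality, $\|\Eb[\zeta_t|\mathcal F_{t-k}]\|_{L^q}\lesssim\rho^{k/(2q)}\|\zeta_t\|_{L^{2q}}$. Write $\zeta_t=\sum_{k\ge0}(\Eb[\zeta_t|\mathcal F_{t-k}]-\Eb[\zeta_t|\mathcal F_{t-k-1}])$ and apply the second inequality for each $k$. This yields $\|\sum_{t\in J}\zeta_t\|_{L^q}\lesssim q^2\sqrt{|J|}\max_t\|\zeta_t\|_{L^{2q}}$, which proves \eqref{eq:mom}.

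Now let $q$ be the smallest even integer above $6\log(pT)$, and put $L_0=Cq^{2+1/\gamma}$ with $C$ large. Choose $n_0\asymp\log^2(pT)$ such that $12(c_\alpha\rho^{n_0})^{1/2}p^{2q}\le1$. Suppose that $J$ and $J'$ are at distance at least $n_0$. Expand $\langle S_J,S_{J'}\rangle^q$ into $p^{2q}$ terms, each a product of $q$ entries of $S_J$ and $q$ entries of $S_{J'}$. Apply Davydov's inequality with $r=r'=4$ to each term, and then H\"older's inequality. If $S'$ is a copy of $S_{J'}$ independent of $S_J$, we get
\[
\Eb\langle S_J,S_{J'}\rangle^q\le\Eb\langle S_J,S'\rangle^q+(L_0^2\sqrt{|J||J'|})^q\le2(L_0^2p\sigma\sqrt{|J||J'|})^q .
\]
The last step uses \eqref{eq:mom} conditionally on $S'$, and $\Eb\|S'\|^q\le(L_0p\sqrt{|J'|})^q$.

A random variable exceeds $e$ times its $L^q$ norm with probability at most $(pT)^{-6}$. Take a union bound over intervals, entries, an orthonormal basis of $\mathcal V$ and distant pairs of intervals. This gives the first two bounds, and the third for distant pairs. A general $J'$ splits into at most two intervals at distance at least $n_0$ from $J$, and one interval of length at most $3n_0|J|$. By Cauchy--Schwarz, the latter contributes $\lesssim L_0^2p^2\sqrt{n_0}\,|J|$. Since $L_0^2\sqrt{n_0}+L_0\sqrt{m^*+1}=o(L)$, the lemma follows.
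\end{proof}

The next lemma restates the optimality conditions in Lemmas A.2--A.3 of \citet{LP}. A weight $w_t=\infty$ stands for the constraint $\Theta_t=\Theta_{t-1}$.

\begin{lemma}\label{lem:kkt}
Let $w_t\in(0,\infty]$ and $\Gamma_t=\Theta_t-\Theta_{t-1}$. The sequence $(\Theta_t)$ minimizes
\[
\tfrac12\sum_t\|Y_t-\Theta_t\|^2+T\lambda_1\sum_t\sum_{u\ne v}\xi_{uv,1t}|\Theta_{uv,t}|+\sum_{t\ge2}w_t\|\Gamma_t\|
\]
if and only if there are symmetric matrices $Q_t$, with zero diagonal and $Q_{uv,t}\in T\lambda_1\xi_{uv,1t}\,\partial|\Theta_{uv,t}|$, such that $Z_t=\sum_{r<t}(\Theta_r-Y_r+Q_r)$ satisfies
\[
Z_{T+1}=0,\qquad\|Z_t\|\le w_t\ \ (2\le t\le T),\qquad Z_t=w_t\Gamma_t/\|\Gamma_t\|\ \text{ if }\Gamma_t\ne0 .
\]
\end{lemma}

\begin{proof}
Stationarity in $\Theta_t$ reads $\Theta_t-Y_t+Q_t=Z_{t+1}-Z_t$, where $Z_t$ is a subgradient of $w_t\|\cdot\|$ at $\Gamma_t$ and $Z_1=Z_{T+1}=0$.
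\end{proof}

From now on $Z_t=\sum_{r<t}(\widetilde\Theta_r-Y_r)$ refers to the first stage, and $V_t=Z_t/\Lambda$. Thus
\begin{equation}\label{eq:kkt}
V_1=V_{T+1}=0,\qquad\|V_t\|\le1,\qquad\widetilde\Theta_t-\widetilde\Theta_{t-1}=g_tV_t,\qquad\|V_t\|=1\text{ if }g_t>0 .
\end{equation}
The sequence $Z_t+S_t$ has increments $e_t$. Hence $\nabla^2(Z+S)_t=g_tV_t$ unless $t$ is a true change point.

We begin with pointwise bounds that still depend on the dimension. Bounds of this type for the Group Fused LASSO go back to \citet{Zhang}.

\begin{lemma}\label{lem:crude}
On $\Ec$:
\begin{itemize}
\item[(i)] $g_t\lesssim\alpha_T+P/\sqrt{d_t}$ if $d_t\ge1$, and $\|e_t\|\lesssim\alpha_T+P/\sqrt{1+d_t}$ for all $t$;
\item[(ii)] $\|V_t-V_{T_j^*}\|\lesssim\sqrt{|t-T_j^*|/h}$ if $0\le j\le m^*+1$ and $|t-T_j^*|\le h/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d'_t$ be the distance from $t$ to $\{T_0^*,\dots,T^*_{m^*+1}\}$ and let $n=\lfloor h/4\rfloor$. Let $1\le k\le n$, and let $J$ be an interval of diameter at most $k/2$ on which $d'_s\ge k$. We claim that
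\begin{equation}\label{eq:mass}
\sum_{s\in J}g_s\le8P/\sqrt k .
\end{equation}
We may assume that $g_t>0$ for some $t\in J$. For $|s-t|\le k$ put $Z'_s=Z_s+S_s-S_t$ and $f_s=\|Z'_s\|$. Then $\|Z'_s-Z_s\|\le P\sqrt k\le\Lambda/2$. If $|s-t|<k$ and $g_s>0$, the angle between $Z'_s$ and $V_s$ is therefore at most $\pi/6$, and
\[
f_{s+1}+f_{s-1}\ge\langle2Z'_s+g_sV_s,\,Z'_s/f_s\rangle\ge2f_s+g_s/2 .
\]
If $g_s=0$, the bound $\nabla^2f_s\ge g_s/2$ follows from the triangle inequality. Since $f_t=\Lambda$ and $f_{t\pm k}\le\Lambda+P\sqrt k$, identity \eqref{eq:tent} gives $\frac k4\sum_{s\in J}g_s\le2P\sqrt k$. This proves \eqref{eq:mass}.

Taking $J=\{t\}$ and $k=\min(d'_t,n)$ gives the bound on $g_t$, with $d'_t$ in place of $d_t$. Next let $t$ lie in the left half of $\Bc_j^*$; the right half is symmetric. For $t<s<t+n$ we have $d'_s\ge\min(s-T^*_{j-1},n)$. Group these $s$ according to the range $[2^i,2^{i+1})$ that contains $s-T^*_{j-1}$. Each group is a union of at most two intervals to which \eqref{eq:mass} applies with $k=\min(2^i,n)$. At most two groups have $2^i>n$. Summing a geometric series, we get
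\[
\|e_r-e_t\|\lesssim P/\sqrt{1+d'_t}+P/\sqrt n\qquad(t\le r<t+n).
\]
Also $\|\sum_{r=t}^{t+n-1}e_r\|\le2\Lambda+P\sqrt n\le3\Lambda$. With \eqref{eq:h}, this gives $\|e_t\|\lesssim\alpha_T+P/\sqrt{1+d'_t}$.

For $k=|t-T_j^*|\le h/2$, summing this bound gives $\|Z_t-Z_{T_j^*}\|\lesssim\alpha_Tk+P\sqrt k\lesssim\Lambda\sqrt{k/h}$, which is (ii). Finally $V_1=V_{T+1}=0$, so (ii) and \eqref{eq:kkt} show that $\widetilde\Theta$ has no jump within distance $ch$ of the ends of the sample. Since $P/\sqrt{ch}\lesssim\alpha_T$, we may replace $d'_t$ by $d_t$.
\end{proof}

In the rest of this appendix we fix $j\in\{1,\dots,m^*\}$, shift time so that $T_j^*=0$, and write $\eta=\eta_j$ and $U=U_j$. All constants are uniform in $j$. Put
\[
B=\lfloor\Lambda/\eta\rfloor,\qquad\epsilon_*=\sqrt{\alpha_T/\eta}\le M^{-1/2},\qquad G=\sum_{|s|\le B}g_s,\qquad\upsilon_t=\sqrt{(B+|t|)/h}.
\]
Then $\mathcal W_j=[-B,B]$. Since $\Lambda/\eta\ge P^2/(\alpha_T\eta)\ge M$, we have $B\asymp\Lambda/\eta=\epsilon_*^2h$. By \eqref{eq:h} and Lemma \ref{lem:crude}(i), on $\Ec$,
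\begin{equation}\label{eq:out}
g_t+\|e_t\|\lesssim\alpha_T+P/\sqrt B\lesssim\epsilon_*\eta\qquad\text{whenever }d_t\ge B .
\end{equation}

The next lemma removes the dimension. Its last bound saves a factor $p/\sigma$ over the Cauchy--Schwarz inequality. Freezing the scalar coefficients of the optimality equation is familiar from the numerical analysis of total variation \citep{VO}.

\begin{lemma}\label{lem:gram}
On $\Ec$ we have $|G-\eta|\lesssim\epsilon_*\eta$. Moreover, for $|t|\le h/2$ and all intervals $J$,
\[
\|V_t-U\|\lesssim\upsilon_t,\qquad|\langle V_t-U,S_J\rangle|\lesssim\upsilon_tL\sigma\sqrt{|J|}+\alpha_T|J| .
\]
\end{lemma}

\begin{proof}
We have $\sum_{|s|\le B}g_sV_s=\eta U+e_B-e_{-B-1}$. By \eqref{eq:out}, $g_{s_0}>0$ for some $|s_0|\le B$. Lemma \ref{lem:crude}(ii) then gives $\|GV_{s_0}-\eta U\|\lesssim\epsilon_*(G+\eta)$. As $V_{s_0}$ and $U$ have norm one, $|G-\eta|\lesssim\epsilon_*\eta$ and $\|V_{s_0}-U\|\lesssim\epsilon_*$. A second use of Lemma \ref{lem:crude}(ii) gives $\|V_t-U\|\lesssim\upsilon_t$.

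\emph{Scalar weights.} Regard $(g_t)$ as given. For a real sequence $\psi$, consider the linear problem
\begin{equation}\label{eq:bvp}
\nabla^2\phi_t=(g_t/\Lambda)(\phi_t-\psi_t)\ \text{ for }T_0^*<t<T^*_{m^*+1},\qquad\phi=\psi\ \text{ at both ends.}
\end{equation}
It obeys a maximum principle: if $\nabla^2f\ge(g/\Lambda)f$ and $f\le0$ at both ends, then $f\le0$. Indeed, at the leftmost point of a positive maximum we would have $\nabla^2f_t<0$. So \eqref{eq:bvp} has a unique solution, of the form $\phi_t=\sum_r\pi_t(r)\psi_r$ with $\pi_t(r)\ge0$ and $\sum_r\pi_t(r)=1$.

By \eqref{eq:kkt}, the pair $\phi_t=\sum_{r<t}\widetilde\Theta_r$, $\psi_t=\sum_{r<t}Y_r$ solves \eqref{eq:bvp} entry by entry. Hence $Z_t=\sum_r\pi_t(r)(\psi_r-\psi_t)$. Separating signal and noise, we obtain
\[
Z_t-\Xi_t\in\mathcal V,\qquad\text{where }\Xi_t=\sum_r\pi_t(r)(S_r-S_t).
\]

\emph{Range of the weights.} Now take $\psi_r=\sqrt{|r|}$, let $\phi$ solve \eqref{eq:bvp}, and put
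\[
\Phi_r=\frac1G\sum_{|s|\le B}g_s\sqrt{|r-s|+B}+\frac\Lambda{G\sqrt B}.
\]
The second difference of $r\mapsto\sqrt{|r-s|+B}$ is at most $B^{-1/2}$ at $r=s$ and is negative elsewhere. Also $\Phi-\psi\ge\Lambda/(G\sqrt B)$. Therefore $\nabla^2\Phi_r\le g_r/(G\sqrt B)\le(g_r/\Lambda)(\Phi_r-\psi_r)$. The maximum principle, applied to $\phi-\Phi$, gives $\phi\le\Phi$. Since $\Lambda/G\lesssim B$,
\begin{equation}\label{eq:range}
P\sum_r\pi_t(r)\sqrt{|r-t|}\le P(\Phi_t+\sqrt{|t|})\lesssim P\sqrt{B+|t|}\le\Lambda\upsilon_t .
\end{equation}

\emph{Conclusion.} By \eqref{eq:range}, $\|\Xi_t\|\lesssim\Lambda\upsilon_t$. So $V_t-U-\Xi_t/\Lambda$ is an element of $\mathcal V$ of norm $\lesssim\upsilon_t$, and its inner product with $S_J$ is $\lesssim\upsilon_tL\sigma\sqrt{|J|}$ in absolute value. The last inequality in $\Ec$ and \eqref{eq:range} give $|\langle\Xi_t/\Lambda,S_J\rangle|\lesssim\upsilon_t\sigma\sqrt{|J|}+P^2|J|/\Lambda$. Finally $P^2/\Lambda\le\alpha_T$.
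\end{proof}

We now project onto $U$. Put $\epsilon=L^2/\sqrt M$ and
\[
\zeta_s=\langle U,S_s-S_0\rangle,\qquad R_s=\frac{\eta|s|}2+\zeta_s,\qquad W_s^\theta=R_s-\theta s,\qquad\theta_s=\Big\langle U,\widetilde\Theta_s-\frac{\Sigma_j^*+\Sigma^*_{j+1}}2\Big\rangle .
\]
The walks $R$ and $W^\theta$ are considered on $[-B,B]$ only. Their increment from $s$ to $s+1$ is $X_s^\top UX_s$ minus a constant. We say that $t\in[-B,B]$ \emph{carries} the level $\theta$ if $g_t>0$ and $\theta_{t-1}\le\theta\le\theta_t$.

\begin{lemma}\label{lem:scalar}
On $\Ec$:
\begin{itemize}
\item[(i)] $(1-\epsilon)g_t\le\theta_t-\theta_{t-1}\le g_t$ for $|t|\le B$. Also $|\theta_{-B-1}+\eta/2|\le\epsilon\eta$ and $|\theta_B-\eta/2|\le\epsilon\eta$. Hence every level with $|\theta|\le(1/2-\epsilon)\eta$ is carried by some $t$.
\item[(ii)] If $t$ carries $\theta$, then $t$ almost minimizes $W^\theta$:
\begin{equation}\label{eq:star}
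W_t^\theta-W_s^\theta\le\epsilon\big(\sigma\sqrt{|s-t|}+\eta|s-t|\big)\qquad(|s|\le B).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\theta_t-\theta_{t-1}=g_t\langle U,V_t\rangle$, Lemma \ref{lem:gram} and \eqref{eq:out}. For (ii), note that $\langle U,Z_{r+1}-Z_r\rangle=\theta_r-(R_{r+1}-R_r)$ and that $(\theta_r)$ is non-decreasing on the window. Also $\langle V_t,Z_s-Z_t\rangle=\langle V_t,Z_s\rangle-\Lambda\le0$. Hence
\[
W_t^\theta-W_s^\theta\le\langle U,Z_s-Z_t\rangle\le\langle U-V_t,Z_s-Z_t\rangle .
\]
Now $Z_s-Z_t=\pm(\sum_{r\in J}e_r-S_J)$ for an interval $J\subset[-B,B]$ of length $|s-t|$. On the window, $\|e_r\|\le\|e_{-B-1}\|+G+\eta\lesssim\eta$. By Lemma \ref{lem:gram}, the right-hand side is $\lesssim\epsilon_*\eta|J|+\epsilon_*L\sigma\sqrt{|J|}+\alpha_T|J|$. Since $\alpha_T=\epsilon_*^2\eta$ and $L\epsilon_*=o(\epsilon)$, we obtain \eqref{eq:star}.
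\end{proof}

Assumption \ref{as:sb} is in force in the last two lemmas. It implies that, for each deterministic $\theta$, the values of $W^\theta$ are almost surely distinct. Let $\tau(\theta)$ be the minimizer of $W^\theta$.

\begin{lemma}\label{lem:iso}
Let $\theta$ be deterministic, let $\tau=\tau(\theta)$, and let $\chi$ be a positive non-decreasing function. Then
\[
\Pb\big(W_s^\theta-W_\tau^\theta\le\chi(|s-\tau|)\text{ for some }s\ne\tau\big)\le18\kappa\sum_{\ell\in\{1,2,4,\dots\},\ \ell\le2B}\Big(\frac{\chi(4\ell)}{\sigma\sqrt\ell}\Big)^\nu .
\]
\end{lemma}

\begin{proof}
Write $W=W^\theta$. For a power of two $\ell$ and $a\in\ell\mathbb Z$ with $[a,a+\ell]\subset[-B,B]$, let $\tau^-$ and $\tau^+$ minimize $W$ on $[-B,a]$ and on $[a+\ell,B]$ respectively. Let $F_{a,\ell}$ be the event $\tau^+-\tau^-\le4\ell$. The global minimizer lies in $[\tau^-,\tau^+]$, so $F_{a,\ell}$ implies $|a-\tau|\le4\ell$. Hence $\sum_a\Pb(F_{a,\ell})\le9$.

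The dates $\tau^\pm$ are functions of the observations outside $[a,a+\ell)$. The difference $W_{\tau^+}-W_{\tau^-}$ is such a function plus $\sum_{t\in[a,a+\ell)}X_t^\top UX_t$. By \eqref{eq:sb},
\begin{equation}\label{eq:block}
\Pb\big(F_{a,\ell},\ |W_{\tau^+}-W_{\tau^-}|\le\chi(4\ell)\big)\le\kappa\Big(\frac{\chi(4\ell)}{\sigma\sqrt\ell}\Big)^\nu\Pb(F_{a,\ell}).
\end{equation}

Suppose that the event of the lemma occurs for some $s>\tau$, and take the largest such $s$. For $s'>s$ we have $W_{s'}-W_\tau>\chi(s'-\tau)\ge W_s-W_\tau$. Choose $\ell$ with $2\ell-1\le s-\tau<4\ell-1$. Then $[\tau,s]$ contains some $[a,a+\ell]$ with $a\in\ell\mathbb Z$. For this block, $\tau^-=\tau$, $\tau^+\le s$ and $0\le W_{\tau^+}-W_{\tau^-}\le\chi(4\ell)$. So the event in \eqref{eq:block} occurs. The case $s<\tau$ is symmetric. Summing \eqref{eq:block} over $a$ and $\ell$ completes the proof.
\end{proof}

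Let $\slope(t,s)=(R_s-R_t)/(s-t)$, and define
\[
A_t^+=\min\Big(\frac\eta2,\min_{t<s\le B}\slope(t,s)\Big),\quad A_t^-=\max\Big(-\frac\eta2,\max_{-B\le s<t}\slope(s,t)\Big),\quad D(\theta)=A^+_{\tau(\theta)}-A^-_{\tau(\theta)}.
\]
Thus $D(\theta)$ is the change of slope at $\tau(\theta)$ of the convex minorant of $R$, with slopes clipped at $\pm\eta/2$. Put
\[
\iota_1=L^{-1/\nu},\qquad\delta=\iota_1/L^2,\qquad\iota=(\delta/L)^{1/\nu}.
\]
Choose $N=L^{c_1}$, with $c_1$ depending only on $\nu$, and then $c_0$, so large that
\begin{equation}\label{eq:c0}
N\ge\frac{L^3}{\delta^2},\qquad\frac{L^2}{\delta^4\iota^2}\Big(\frac{L^2}{\delta^2\iota N}\Big)^\nu\le\frac1L,\qquad\epsilon\le\frac\iota{LN},\qquad M^{\min(1,\mu_2)}\ge N^{4+\mu_2}.
\end{equation}

\begin{lemma}\label{lem:gap}
There is an event $\Ec_j$ with $\Pb(\Ec\setminus\Ec_j)\lesssim(\log T)/L$ such that the following holds on $\Ec\cap\Ec_j$. The sequence $g_t$ has a unique maximizer $t_j$ on $[-B,B]$, and
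\[
|t_j|\le N\sigma^2/\eta^2,\qquad\eta/N\le g_{t_j}\le2\eta,\qquad g_{t_j}\ge D(0)-\eta/N .
\]
Moreover $g_t\le g_{t_j}-\eta/N$ for every $t\ne t_j$ with $|t|\le h/2$.
\end{lemma}

\begin{proof}
Call a level $\theta$ \emph{$\iota'$-isolated} if $W_s^\theta-W^\theta_{\tau(\theta)}>\iota'\sigma\sqrt{|s-\tau(\theta)|}$ for all $s\ne\tau(\theta)$. Let $\mathcal G$ be the set of $\theta\in\delta\eta\mathbb Z$ with $|\theta|\le(1/2-\delta)\eta$. It has at most $1/\delta$ elements. Let $\Ec_j$ be the event that:
\begin{itemize}
\item[(A)] the level $0$ is $\iota_1$-isolated, and every $\theta\in\mathcal G$ is $\iota$-isolated;
\item[(B)] $|D(\theta)-D(\theta')|>2\eta/N$ whenever $\theta,\theta'\in\mathcal G$ and $\tau(\theta)\ne\tau(\theta')$.
\end{itemize}
By Lemma \ref{lem:iso}, (A) fails with probability $\lesssim(\iota_1^\nu+\iota^\nu/\delta)\log T\lesssim(\log T)/L$. In Steps 1--4 we suppose that $\Ec$ and (A) hold.

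\emph{Step 1: the carrier of a level.} Let $\delta\le\delta'\le1/4$ and $|\theta|,|\theta'|\le(1/2-\delta')\eta$. Let $t$ carry $\theta'$. Both $W_s^\theta$ and $W_s^{\theta'}$ are at least $\delta'\eta|s|-L\sigma\sqrt{|s|}$, and both vanish at $0$. By \eqref{eq:star} with $s=0$,
\begin{equation}\label{eq:core}
|t|,\ |\tau(\theta)|\le\big(4L\sigma/(\delta'\eta)\big)^2 .
\end{equation}
Suppose that $\theta$ is $\iota'$-isolated and that $k=|t-\tau(\theta)|>0$. Then \eqref{eq:star} gives
\[
\iota'\sigma\sqrt k<W_t^\theta-W^\theta_{\tau(\theta)}\le\epsilon\sigma\sqrt k+(\epsilon\eta+|\theta-\theta'|)k,
\]
while $\sqrt k\le6L\sigma/(\delta'\eta)$. Consequently
\begin{equation}\label{eq:ident}
t=\tau(\theta)\qquad\text{if }\theta\text{ is }\iota'\text{-isolated and }\epsilon+|\theta-\theta'|/\eta\le\iota'\delta'/(7L).
\end{equation}

\emph{Step 2: there is a large jump.} Apply \eqref{eq:ident} with $\theta=0$, $\delta'=1/4$ and $\iota'=\iota_1$. It shows that $\tau(0)$ carries every level in $[-5\delta\eta,5\delta\eta]$. Thus $g_{\tau(0)}\ge10\delta\eta$.

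Next apply \eqref{eq:ident} with $\theta'=\theta$, $\delta'=\delta$ and $\iota'=\iota$. It shows that each $\theta\in\mathcal G$ is carried by $\tau(\theta)$ and by no other date. By \eqref{eq:core}, $|\tau(\theta)|\le K:=(4L\sigma/(\delta\eta))^2$. If $|t|\le B$ and $g_t\ge5\delta\eta$, then by Lemma \ref{lem:scalar}(i) the interval $[\theta_{t-1},\theta_t]$ has length at least $4\delta\eta$ and meets $\mathcal G$. So every such $t$ equals $\tau(\theta)$ for some $\theta\in\mathcal G$.

\emph{Step 3: the size of the large jumps.} We claim that
\begin{equation}\label{eq:size}
|g_{\tau(\theta)}-D(\theta)|\lesssim\epsilon\eta/\iota=o(\eta/N)\qquad(\theta\in\mathcal G).
\end{equation}
Let $t=\tau(\theta)$. For $s>t$, isolation gives $\sigma/\sqrt{s-t}\le(\slope(t,s)-\theta)/\iota$. So \eqref{eq:star} at the level $\theta_t$ yields
\[
\theta_t\le\slope(t,s)+\epsilon\eta+(\epsilon/\iota)(\slope(t,s)-\theta).
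\]
If $A_t^+<\eta/2$, apply this with the $s$ that attains $A_t^+$. Otherwise use $\theta_t\le\theta_B$. In both cases $\theta_t\le A_t^++2\epsilon\eta/\iota$.

If there is no jump in $(t,B]$, then $\theta_t=\theta_B\ge A_t^+-\epsilon\eta$. Otherwise the next jump date $s$ also carries $\theta_t$. Inequality \eqref{eq:star}, with $s$ and $t$ exchanged, then gives
\[
\slope(t,s)\le\theta_t+\epsilon\eta+(\epsilon/\iota)(\slope(t,s)-\theta).
\]
This implies first that $\slope(t,s)-\theta\le4\eta$, and then that $A_t^+\le\theta_t+5\epsilon\eta/\iota$. The same argument on the left compares $A_t^-$ with $\theta_{t-1}$. With Lemma \ref{lem:scalar}(i) and $g_t\le G\le2\eta$, we obtain \eqref{eq:size}.

\emph{Step 4: ties are unlikely.} Suppose that (B) fails for $\theta<\theta'$, and put $t=\tau(\theta)$ and $t'=\tau(\theta')$. Since $t$ minimizes $W^\theta$, slopes ending at $t$ are at most $\theta$ and slopes starting at $t$ are at least $\theta$. The same holds for $t'$ and $\theta'$. Hence $t<t'$, $\theta\le\slope(t,t')\le\theta'$, and
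\[
A_t^+=\min_{t<s\le t'}\slope(t,s),\qquad A^-_{t'}=\max_{t\le s<t'}\slope(s,t').
\]
Let $s^\circ$ attain the minimum. For $t<s<s^\circ$, the point $(s,R_s)$ lies on or above the chord from $t$ to $s^\circ$. These $s$ can therefore be omitted from the maximum.

As $A_t^+-\theta\le\eta$, isolation gives $s^\circ-t>(\iota\sigma/\eta)^2$. With $\ell=\lceil(\iota\sigma/\eta)^2/2\rceil$, we have $s^\circ-t\ge2\ell-1$. So there is $a\in\ell\mathbb Z$ with $[a,a+\ell]\subset[t,s^\circ]\subset[-K,K]$. For this $a$, the difference $D(\theta)-D(\theta')$ equals
\[
\Psi=\min_{a+\ell\le s\le t'}\slope(t,s)+\max_{s\in\{t\}\cup[a+\ell,t')}\slope(s,t')-A_t^--A^+_{t'} .
\]

To bound the probability, fix $(\theta,\theta',a)$. Define $t$ and $t'$ as the minimizers of $W^\theta$ on $[-B,a]$ and of $W^{\theta'}$ on $[a+\ell,B]$, and define $\Psi$ by the last display. These definitions agree with the previous ones in the situation just described. Condition on the observations outside $[a,a+\ell)$. This fixes $t$, $t'$, $A_t^-$ and $A^+_{t'}$, and makes $\Psi$ a function of $x=R_{a+\ell}-R_a$. The minimum in $\Psi$ increases with $x$ at rate at least $1/(t'-t)$, and the maximum is non-decreasing in $x$. If $t'-t\le2K$, the inequality $|\Psi|\le2\eta/N$ therefore confines $x$ to an interval of length $8K\eta/N$. By \eqref{eq:sb}, this has conditional probability at most
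\[
\kappa\Big(\frac{4K\eta}{N\sigma\sqrt\ell}\Big)^\nu\lesssim\Big(\frac{L^2}{\delta^2\iota N}\Big)^\nu .
\]
There are $\lesssim\delta^{-2}K/\ell\lesssim L^2/(\delta^4\iota^2)$ triples $(\theta,\theta',a)$. By \eqref{eq:c0}, the probability that $\Ec$ and (A) hold while (B) fails is $\lesssim1/L$.

\emph{Conclusion.} On $\Ec\cap\Ec_j$, let $t_j$ maximize $g_t$ on $[-B,B]$. By Step 2, $10\delta\eta\le g_{t_j}\le G\le2\eta$ and $|t_j|\le K\le N\sigma^2/\eta^2$. By \eqref{eq:size}, $g_{t_j}\ge g_{\tau(0)}\ge D(0)-\eta/N$. Let $t\ne t_j$ and $|t|\le h/2$. If $g_t<5\delta\eta$, then $g_{t_j}-g_t\ge5\delta\eta\ge\eta/N$. Otherwise $|t|\le B$ by \eqref{eq:out}, and the same bound follows from Step 2, (B) and \eqref{eq:size}.
\end{proof}

\section{Proofs}

When we consider a single change point, we use the local notation of Appendix \ref{app:A}.

\subsection{Proof of Theorem \ref{th:first}}

\textbf{\emph{Proof of point (i).}} We work on $\Ec$. The bound on $\sum_{t\in\mathcal W_j}g_t$ is in Lemma \ref{lem:gram}. For $|t|\le B$, that lemma and \eqref{eq:out} show that $\widetilde\Theta_t=\Sigma_j^*+e_{-B-1}+\sum_{s=-B}^tg_sV_s$ lies within $C\epsilon_*\eta$ of the segment joining $\Sigma_j^*$ to $\Sigma^*_{j+1}$. Here $\epsilon_*\eta=\sqrt{\alpha_T\eta}\le M^{-1/2}$. Outside the windows, \eqref{eq:out} applied to the nearest change point gives $\|e_t\|\lesssim M^{-1/2}$. Assumption \ref{as:eig} now gives positive definiteness.

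If $d_t\ge ch$, then $g_t\lesssim\alpha_T$ by Lemma \ref{lem:crude}(i). Otherwise shift the nearest change point to $0$, put $k=|t|$ and suppose that $g_t>0$. For $c$ small, Lemma \ref{lem:crude}(ii) gives $\langle V_t,V_s\rangle\ge0$ when $|s-t|<k$. Apply \eqref{eq:tent} to $Z+S$ and use $\langle V_t,Z_{t\pm k}-Z_t\rangle\le0$. We find
\[
kg_t\le\sum_{|s-t|<k}(k-|s-t|)g_s\langle V_t,V_s\rangle\le\langle V_t,S_{[t,t+k)}-S_{[t-k,t)}\rangle\lesssim L\sigma\sqrt k+\alpha_Tk .
\]
The last step uses Lemma \ref{lem:gram} and $|\langle U,S_J\rangle|\le L\sigma\sqrt{|J|}$.

\medskip
\noindent\textbf{\emph{Proof of point (ii).}} By \eqref{eq:mom}, $\Eb|\zeta_s-\zeta_{s'}|^4\lesssim\sigma^4|s-s'|^2$. By Theorem 1 of \citet{Moricz}, such a bound on all increments implies $\Eb\max_{|s|\le k}\zeta_s^4\lesssim\sigma^4k^2$. Markov's inequality on dyadic ranges of $|s|$ then gives, for $x,y>0$,
\begin{equation}\label{eq:HR}
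\Pb\big(|\zeta_s|\ge y\eta|s|\text{ for some }s\text{ with }x\sigma^2/\eta^2\le|s|\le B\big)\lesssim x^{-2}y^{-4}.
\end{equation}
Suppose that $\Ec$ holds and that the $g_t$ with $x\sigma^2/\eta^2<t\le B$ sum to more than $y\eta/2$. Let $t$ be the first jump date in this range. By Lemma \ref{lem:scalar}(i), $\theta_{t-1}\le(1/2-y/3)\eta$. Inequality \eqref{eq:star} with $\theta=\theta_{t-1}$ and $s=0$ gives $\zeta_t+y\eta t/3\le2\epsilon\eta t$, so $|\zeta_t|\ge y\eta t/4$. Negative dates are symmetric, and \eqref{eq:HR} concludes the proof.\qed

\subsection{Proof of Theorem \ref{th:main}}

\textbf{\emph{Proof of point (i).}} We work on $\Ec\cap\bigcap_j\Ec_j$, whose probability tends to one because $m^*(\log T)/L\to0$. Let $t_1,\dots,t_{m^*}$ be the dates of Lemma \ref{lem:gap} in the original time scale. Put $t_0=1$, $t_{m^*+1}=T+1$ and $n_j=t_j-t_{j-1}$. By \eqref{eq:h}, $|t_j-T_j^*|\le N\sigma^2/\eta_j^2=o(h)$, so $n_j/\Ic_j^*\to1$ uniformly in $j$.

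Write $\mu=\mu_2$, $M'=M^{\min(1,\mu)}$ and $r_T=p\beta_T+\omega_T/\Imin$. Put $w_t=T\lambda_2\xi_{2t}$ and $w_1=w_{T+1}=0$. Since $a_T<\eta_j/N\le g_{t_j}\le2\eta_j$, Assumption \ref{as:rates}(ii) gives
\begin{equation}\label{eq:w}
Mp\sigma/\eta_j\lesssim w_{t_j}\le N^\mu\omega_T\qquad(1\le j\le m^*).
\end{equation}

We use a primal--dual witness, as in \citet{Wainwright}. Minimize \eqref{eq:two} over the sequences that are constant on each $[t_{j-1},t_j)$, and call the resulting values $\overline\Sigma_j$. Let $Q_t$ and $\overline Z_t$ be the matrices given by Lemma \ref{lem:kkt} for this restricted problem. Then $\|Q_t\|_{\max}\le\beta_T$ and $\|\overline Z_{t_j}\|\le w_{t_j}$. By the same lemma, the restricted solution equals $\widehat\Theta$ if $\|\overline Z_t\|\le w_t$ at all other dates.

Put $H_k=\sum_{r=t_{j-1}}^{t_{j-1}+k-1}(Y_r-\Sigma_j^*-Q_r)$. For $t=t_{j-1}+k\le t_j$ we have $\overline Z_t-\overline Z_{t_{j-1}}=k(\overline\Sigma_j-\Sigma_j^*)-H_k$. Therefore
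\begin{align}
n_j(\overline\Sigma_j-\Sigma_j^*)&=\overline Z_{t_j}-\overline Z_{t_{j-1}}+H_{n_j},\label{eq:level}\\
\overline Z_t&=\Big(1-\frac k{n_j}\Big)\overline Z_{t_{j-1}}+\frac k{n_j}\overline Z_{t_j}+\frac k{n_j}H_{n_j}-H_k .\label{eq:bridge}
\end{align}
On $[t_{j-1},t_j)$, the matrix $\Theta_r^*$ differs from $\Sigma_j^*$ only on an initial and a final stretch, each of length $o(h)$. The sum of $\|\Theta_r^*-\Sigma_j^*\|$ over the final stretch is at most $N\sigma^2/\eta_j\lesssim(N/M)w_{t_j}$, by \eqref{eq:w}. Over the initial stretch it is likewise $\lesssim(N/M)w_{t_{j-1}}$. These stretches are empty at the ends of the sample.

By symmetry, we may assume that $1\le k\le n_j/2$. The final stretch then does not enter $H_k$, and \eqref{eq:bridge} gives
\begin{equation}\label{eq:dual}
\|\overline Z_t\|\le\Big(1+\frac{CN}M\Big)w_{t_{j-1}}+2\Big(\frac k{n_j}w_{t_j}+P\sqrt k+p\beta_Tk\Big).
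\end{equation}
Let $C_1\ge1$ be a large constant. We distinguish two cases.

\emph{Case (a): $g_t\le C_1b_T$.} By Assumption \ref{as:rates}(i) and (iii),
\[
w_t\gtrsim T\lambda_2b_T^{-\mu}\gtrsim M'(\omega_T+p\sqrt{\Imax}+p\beta_T\Imax).
\]
With \eqref{eq:w}, \eqref{eq:dual} and $L\le N$, this gives $\|\overline Z_t\|\lesssim N^{1+\mu}w_t/M'=o(w_t)$.

\emph{Case (b): $g_t>C_1b_T$.} For $C_1$ large, Lemma \ref{lem:crude}(i) forces $d_t\le h/8$, and Theorem \ref{th:first}(i), which holds on $\Ec$, forces $d_t\lesssim L^2\sigma^2/g_t^2$. Since $k\le n_j/2$, we must have $j\ge2$, and the nearest change point is $T^*_{j-1}$. Lemma \ref{lem:gap} gives $g_t\le(1-\frac1{2N})g_{t_{j-1}}\le2\eta_{j-1}$. Hence
\begin{equation}\label{eq:margin}
w_{t_{j-1}}\le(1-c/N)w_t,\qquad k\le d_t+N\sigma^2/\eta_{j-1}^2\lesssim N\sigma^2/g_t^2 .
\end{equation}
We claim that, for $b_T\le x\le2\eta_{j-1}$,
\[
T\lambda_2x^{1-\mu}\gtrsim M'p\sigma,\qquad T\lambda_2x^{2-\mu}\gtrsim M'r_T\sigma^2 .
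\]
The left-hand sides are monotone in $x$, so it suffices to check the endpoints. At $x=2\eta_{j-1}$, use Assumption \ref{as:rates}(ii), $\sigma\lesssim p$ and $r_T\le\eta_{\min}$. At $x=b_T$, use the lower bound on $T\lambda_2b_T^{-\mu}$ from case (a), together with $b_T^2\ge p^2/\Imin\gtrsim\sigma^2/\Imin$.

Taking $x=g_t$ in the claim and using \eqref{eq:margin}, we get $w_t\gtrsim(M'/N)(p\sqrt k+r_Tk)$. By \eqref{eq:w}, the last term of \eqref{eq:dual} is $\lesssim N^{1+\mu}(p\sqrt k+r_Tk)$. Altogether, by \eqref{eq:c0},
\[
\frac{\|\overline Z_t\|}{w_t}\le1-\frac cN+\frac{CN^{2+\mu}}{M'}<1 .
\]

So $\widehat\Theta$ is the restricted solution. It remains to see that it does jump at each $t_j$. The noise sum over the dates between $t_j$ and $T_j^*$ has norm at most $P\sqrt N\sigma/\eta_j\lesssim w_{t_j}$. Thus \eqref{eq:level} becomes
\begin{equation}\label{eq:repr}
n_j(\overline\Sigma_j-\Sigma_j^*)+\sum_{t=t_{j-1}}^{t_j-1}Q_t=S_{\Bc_j^*}+E_j,\qquad\|E_j\|\lesssim w_{t_{j-1}}+w_{t_j}.
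\end{equation}
By Assumption \ref{as:rates}(i) and (iv), $\max_j\|\overline\Sigma_j-\Sigma_j^*\|\lesssim\alpha_T+N^\mu r_T=o(\ueta)$. So consecutive $\overline\Sigma_j$ are distinct, and all are positive definite. Hence $\widehat m=m^*$, $\widehat T_j=t_j$ and $\widehat\Sigma_j=\overline\Sigma_j$. The simultaneous bound on the dates follows from Lemma \ref{lem:gap} and $N\le M$.

\medskip
\noindent\textbf{\emph{Proof of point (ii).}} We first show that, for fixed $y\in(0,1/8]$,
\begin{equation}\label{eq:tight}
\limsup_{T\to\infty}\max_j\Pb(g_{t_j}\le y\eta_j/2)\lesssim y^{\nu/2}.
\end{equation}
Put $\tau=\tau(0)$ and $\tau'=\tau(2y\eta)$. Since $A_\tau^-\le0$, we have $D(0)\ge A_\tau^+$. By Lemma \ref{lem:gap}, it suffices to bound $\Pb(A_\tau^+\le y\eta)$. On this event $\tau$ does not minimize $W^{2y\eta}$. So $\tau'\ne\tau$ and $R_{\tau'}-R_\tau\le2y\eta|\tau'-\tau|$.

Comparison with the date $0$ shows that $\zeta_s\le-\eta|s|/4$ for $s=\tau$ and for $s=\tau'$. By \eqref{eq:HR}, $|\tau'-\tau|\le n:=2\sigma^2/(y\eta^2)$ outside an event of probability $\lesssim y^2$. Now apply Lemma \ref{lem:iso} with $\theta=0$ and $\chi(k)=2y\eta\min(k,n)$. The terms of the sum decrease geometrically on both sides of $\ell=n/4$, so the sum is $\lesssim(y\eta\sqrt n/\sigma)^\nu\lesssim y^{\nu/2}$. This proves \eqref{eq:tight}.

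Combining \eqref{eq:tight} with Theorem \ref{th:first}(ii) and point (i), we obtain
\[
\limsup_{T\to\infty}\max_j\Pb\big(|\widehat T_j-T_j^*|>x\sigma^2/\eta_j^2\big)\lesssim y^{\nu/2}+x^{-2}y^{-4}.
\]
Take $y=x^{-1/4}$ and let $x\to\infty$.

\medskip
\noindent\textbf{\emph{Proof of point (iii).}} By \eqref{eq:tight}, $w_{t_j}=O_p(\omega_T)$, so $\|E_j\|=O_p(\omega_T)$. By \eqref{eq:mom}, $\Eb\|S_{\Bc_j^*}\|^2\lesssim p^2\Ic_j^*$. As $\|Q_t\|\le p\beta_T$, the result follows from \eqref{eq:repr}.\qed

\subsection{Proof of Theorem \ref{th:support}}

We work on the event of the previous proof, and put $\beta'=T\lambda_1b_T^{-\mu_1}\le\beta_T$. By \eqref{eq:w} and the hypothesis, uniformly in $j$,
\begin{equation}\label{eq:entry}
\|S_{\Bc_j^*}+E_j\|_{\max}/n_j\lesssim L\,\Imin^{-1/2}+N^{\mu_2}\omega_T/\Imin=o(\beta').
\end{equation}
With \eqref{eq:repr}, this gives $\|\widehat\Sigma_j-\Sigma_j^*\|_{\max}\le2\beta_T$.

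Let $u\ne v$ and $\Sigma^*_{uv,j}=0$. The middle half of $\Bc_j^*$ lies in $[t_{j-1},t_j)$. There, Lemma \ref{lem:crude}(i) gives $|\widetilde\Theta_{uv,t}|\lesssim\alpha_T$, and so $T\lambda_1\xi_{uv,1t}\gtrsim\beta'$. Suppose that $\widehat\Sigma_{uv,j}\ne0$. Then $Q_{uv,t}=T\lambda_1\xi_{uv,1t}\operatorname{sgn}(\widehat\Sigma_{uv,j})$ on the whole block. The $(u,v)$ entry of the left-hand side of \eqref{eq:repr} is then $\gtrsim n_j\beta'$ in absolute value, which contradicts \eqref{eq:entry}. Hence $\widehat\Sc_j\subset\Sc_j^*$, and (i) follows.

The off-diagonal error therefore has norm at most $2\beta_T\sqrt{s_j^*}$. The $Q_t$ have zero diagonal, so \eqref{eq:repr} and \eqref{eq:mom} bound the diagonal error by $O_p(\sqrt{p/\Ic_j^*}+\omega_T/\Ic_j^*)$. This proves (ii).\qed

\subsection{Proof of Proposition \ref{prop:tune}}

Here $b_T=\alpha_T=a_T$ and $\ueta/b_T=\sqrt{\varrho_T}/(2L)$. Also $p/\sqrt{\Imin}=\ueta/\sqrt{\varrho_T}$. The labels (i)--(iv) refer to Assumption \ref{as:rates}.

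\emph{Case (a).} Condition (i) follows from $\varrho_T\ge M^3$, and (ii) from $\sigma\lesssim p$. Condition (iii) holds because $T\lambda_2/b_T=2Mp\sqrt{\Imax}$. The left-hand side of (iv) is at most $(M^{-1/2}+4L/M)\ueta$.

\emph{Case (b).} We have $\ueta\asymp\eta_{\min}$, $\Imin\gtrsim\sqrt T$ and $M=T^{o(1)}$. Also $\varrho_T\gtrsim\sqrt{\Imin}\gtrsim T^{1/4}$, which gives (i) and (iv). For (ii),
\[
T\lambda_2\eta_j^{-1/2}\gtrsim p\sqrt{\Imin}\,\eta_{\min}^{3/2}=p(\sqrt{\Imin}\,\eta_{\min}^2)^{3/4}\Imin^{1/8}\gtrsim p^2T^{1/16}.
\]
For (iii), note that $\varrho_T\gtrsim\Imin\eta_{\min}^4/p^2\gtrsim T/\Imin$. Hence
\[
T\lambda_2b_T^{-3/2}\gtrsim p\sqrt{\Imin}\,\varrho_T^{3/4}L^{-3/2}\gtrsim p\sqrt T\,T^{1/16}L^{-3/2}.
\]

\emph{Case (c).} We have $p\le\sqrt{\Imin}$ and $M=T^{o(1)}$, which gives (i) and (iv). Condition (ii) holds because $T\lambda_2\eta_j^{1-\mu_2}\asymp\omega_T\eta_{\min}\ge p\sqrt{\varrho_T}$. In (iii), the left-hand side is at least $T^{\varsigma\mu_2/2-o(1)}$ and the right-hand side is at most $3M^2T$. The condition of Theorem \ref{th:support} holds with equality.\qed

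\subsection{Proof of Proposition \ref{prop:small}}

Consider either stage. Its dual variable from Lemma \ref{lem:kkt} satisfies $\|Z_t\|\le\bar w$, where $\bar w=T\lambda$ or $\bar w=T\lambda_2a_T^{-\mu_2}$. Put $n=\lfloor T/(4m^*)\rfloor\gtrsim\Imin$, and fix $2m^*$ disjoint intervals of the form $[a,a+2n)$. If the estimator has at most $m^*$ jumps, it is constant on at least $m^*$ of them. On such an interval, the $(1,1)$ entry of $Z_{a+2n}-2Z_{a+n}+Z_a$ yields
\[
\Big|\sum_{t\in[a,a+n)}X_{1,t}^2-\sum_{t\in[a+n,a+2n)}X_{1,t}^2\Big|\le4\bar w .
\]
For each fixed interval, this event has probability at most $\kappa(4\bar w/\sqrt n)^\nu$. By Markov's inequality, it occurs on at least half of the intervals with probability at most $2\kappa(4\bar w/\sqrt n)^\nu$, which tends to zero.\qed

\end{document}
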